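# Piecewise Affine Models and Parallel Controllers for Smooth Systems with Regular Equilibria: Cell Counts Whose Exponent Is Independent of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper asks how many cells a piecewise affine system needs to reproduce, to accuracy $\varepsilon$, the trajectories of a smooth nonlinear system with $n$ states and $m$ inputs. Pointwise approximation of the vector field takes of the order of $\varepsilon^{-(n+m)/2}$ cells. We remove $n$ from the exponent. (i) On a box where the Jacobian has full rank at every equilibrium, there is a continuous model that is accurate over a fixed horizon for all piecewise constant inputs with a bounded number of switches. It has $O(1/\varepsilon)$ cells for $m\le1$, $O(\varepsilon^{-1}\log(1/\varepsilon))$ for $m=2$, and $O(\varepsilon^{-m/2})$ for $m\ge3$. (ii) Suppose that a smooth parallel control law gives global asymptotic stability with a Hurwitz linearization. Then, for all $n$ and $m$, an integral sliding-mode parallel controller with $O(1/\varepsilon)$ cells is semi-globally exponentially stabilizing and follows that loop within $\varepsilon$ for all time. (iii) Under explicit curvature conditions, the order $1/\varepsilon$ is necessary when $n+m\ge3$, and the order $\varepsilon^{-m/2}$ is necessary for continuous models. The constants depend on the system and its dimension.

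**Abbreviations:** PWA, piecewise affine; PALM, piecewise affine linear model; ISMPC, integral sliding-mode parallel control.

## 1 Introduction

A PALM replaces a nonlinear system by affine systems on the cells of a polyhedral partition, so that linear methods can be applied cell by cell [2,3]. Zhang, Gao, Deng and Qiu [1], building on the fuzzy design in [4], combined such models with an integral sliding surface and a parallel controller, which prescribes $\dot u$ rather than $u$. Their universality results say that a sufficiently fine partition works for every exponentially stabilizable plant. Their estimate of the design cost grows with the number of cells, but they leave open how many cells are needed.

The usual answer comes from function approximation. Interpolation on a mesh of size $h$ has error $O(h^2)$, and Gronwall's inequality transfers this error to the trajectories [5]. In dimension $d$, accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-d/2})$ cells. Later work adapts the cells to the curvature [6], adapts the partition to the variation of the field [7], synthesizes controllers on it [8], or studies the least number of pieces for a given function [9]. All of it measures the error pointwise, and for that error the exponent $d/2$ cannot be improved in general. Simulation-guided hybridization [10] uses fewer cells by covering only the region around the simulated runs.

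Trajectories respond to the time integral of the model error, so errors made in successive cells can cancel. This is the principle of relaxed controls [11] and of pulse-width modulation [12]. The closest quantitative result known to us is that of Elamvazhuthi [13]: a narrow neural ODE whose weights are switched in time follows a fixed wide one, with error inversely proportional to the number of switches. That construction uses a clock, and its constants depend on the width of the target network, which grows as $\varepsilon\to0$ for a general smooth field. A PALM has no clock. Its own motion determines the time spent in each cell, and that motion stops at equilibria.

In this paper the cancellation is built into the partition, with no clock and no added state. The results have three features.

(i) For smooth systems with regular equilibria and held inputs, the exponent of the cell count is $\max\{1,m/2\}$, with a logarithmic factor when $m=2$. In particular, $O(1/\varepsilon)$ cells suffice for autonomous and single-input systems of any order.

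(ii) Given a smooth stabilizing parallel law with Hurwitz linearization, an ISMPC law of the form used in [1] needs only $O(1/\varepsilon)$ cells to reproduce its state and input for all time, whatever $n$ and $m$ are.

(iii) For $n+m\ge3$ and under curvature conditions, these orders are optimal, apart from the logarithm when $m=2$. The lower bound $\varepsilon^{-m/2}$ is proved for continuous models only.

Besides pulse-width modulation, the construction borrows two known ideas: the Fourier decomposition into ridge functions [14], and the multilevel principle of applying fine corrections rarely [15].

Section 2 formulates the problem. Section 3 gives the construction, the controller and the lower bounds. Section 4 works out two examples, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $\ell^1$ norm, $\|\cdot\|$ is the induced norm, and $a_+=\max\{a,0\}$. $B(z,r)$ is a ball. Lip and Var denote the Lipschitz constant and the total variation. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line and never depend on $\varepsilon$.

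## 2 System Description and Preliminaries

Consider
$$\dot x=f(x,u),\qquad z=(x,u)\in Z=X\times U\subset\mathbb R^{d},\quad d=n+m, \tag{1}$$
where $Z$ is a compact box and $f$ is $C^\infty$. The case $m=0$ is allowed.

A map on $Z$ is *PWA with $N$ cells* if $Z$ is a union of $N$ convex polytopes with disjoint interiors and the map is affine on each interior. Cells need not meet face to face. Discontinuous equations are understood in the sense of Filippov. A PALM is a system $\dot x=\hat f(x,u)$ with $\hat f$ PWA.

Given PWA maps $\hat f,\hat g$ on a common partition, the sliding variable and controller of [1] take the form
$$s(t)=S_x\Big[x(t)-x(0)-\int_0^t\hat f(z)\,dt'\Big]+S_u\Big[u(t)-u(0)-\int_0^t\hat g(z)\,dt'\Big], \tag{2}$$
$$\dot u=\hat g(z)-\big(\gamma+\varrho\|S_x\||z|\big)S_u^{-1}\operatorname{sgn}(s). \tag{3}$$
Here $S_u$ is invertible, $\gamma>0$, and $\varrho$ satisfies $|f-\hat f|\le\varrho|z|$.

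Modelling and control can be treated together. Let $F:\mathbb R^d\to\mathbb R^d$, $G:\mathbb R^d\to\mathbb R^p$ and $E:\mathbb R^d\to\mathbb R^{d\times p}$ be $C^\infty$. For a PWA map $\hat G$, we compare
$$\dot z=F(z) \tag{4}$$
with
$$\dot{\hat z}=F(\hat z)+E(\hat z)\big(\hat G(\hat z)-G(\hat z)\big). \tag{5}$$

- In the *model case*, $F=(f,0)$, $G=f$ and $E=[I_n,0]^T$. Then (4) is the plant and (5) is the PALM, both under a constant input.
- In the *controller case*, $F=G=(f,g)$ and $E=\begin{bmatrix}0&0\\K&I_m\end{bmatrix}$ with $K=S_u^{-1}S_x$. Then (4) is the ideal loop with the parallel law $\dot u=g(x,u)$, and (5) is the sliding motion of (1)–(3).

**Definition 1.** $\hat G$ is *$\varepsilon$-accurate* if any solutions of (4) and (5) with the same initial point satisfy $|\hat z(t)-z(t)|\le\varepsilon$ for $0\le t\le1$, as long as both stay in $Z$.

**Assumption 1.** There is an integer $q\ge0$ such that, for $0<r\le1$, the set $\{z\in Z:|F(z)|\le r\}$ can be covered by $O(r^{-q})$ balls of radius $r$.

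This holds with $q=0$ if $DF$ is invertible at every zero of $F$ in $Z$, and in particular if there is no zero. In the model case it holds with $q=m$ if the equilibria are *regular*, that is, if $Df$ has rank $n$ at every zero of $f$ in $Z$. Indeed, by the implicit function theorem, for small $r$ the set above lies within $O(r)$ of a compact piece of an $m$-dimensional manifold.

For comparison, suppose that $D^2f(z_0)[v,v]\neq0$ for all $v\ne0$ at an interior point $z_0$. Second differences along segments show that, near $z_0$, a cell on which $|f-\hat f|\le\varepsilon$ has diameter $O(\sqrt\varepsilon)$. Pointwise accuracy then requires $c\,\varepsilon^{-d/2}$ cells.

## 3 Stratified Piecewise Affine Models and Controllers

### 3.1 A Stratified Partition

Put
$$\mathcal N_q(\varepsilon)=\begin{cases}\varepsilon^{-1},&q\le1,\\ \varepsilon^{-1}\log(1/\varepsilon),&q=2,\\ \varepsilon^{-q/2},&q\ge3.\end{cases}$$

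**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in(0,1/2]$ there is a continuous PWA map $\hat G$ with at most $C\mathcal N_q(\varepsilon)$ cells such that every solution $\hat z:[t_1,t_2]\to Z$ of (5) satisfies*
$$\Big|\int_{t_1}^{t_2}(\hat G-G)(\hat z(t))\,dt\Big|\le\varepsilon\,(1+t_2-t_1). \tag{6}$$
*If $0\in Z$ and $F(0)=0$, one can also require $|\hat G(z)-G(z)|\le C|z|^2$ on $Z$.*

**Remark 1.** The pointwise error of $\hat G$ does not tend to zero with $\varepsilon$. The partition is made of wide, thin strata that lie across the flow. Locally the model alternates among finitely many affine laws, and the thickness of each stratum sets the time spent under its law. Every cell is defined by a bounded number of inequalities, so the storage is also $O(\mathcal N_q(\varepsilon))$.

The strata come from the following lemma, proved in Appendix A. Write $Q=[-1,1]^d$, $\zeta=(\sigma,y)\in\mathbb R\times\mathbb R^{d-1}$ and $k_0=6d+2$. A *path* is a 1-Lipschitz map $y:J\to[-1,1]^{d-1}$ on an interval $J\subset[-1,1]$.

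**Lemma 1.** *For $P\ge2$ there are $\eta,C>0$, depending only on $d$ and $P$, with the following property. Let $\omega_1,\dots,\omega_P$ satisfy $\sum_i\omega_i=1$ and $\|\omega_i-1/P\|_{C^{k_0}(2Q)}\le\eta$, and let $M$ be a power of $4$. Then there is a continuous PWA map $\chi:Q\to[0,1]^P$ with $\sum_i\chi_i=1$ and at most $CM$ cells such that, for every path $y$:*

*1) $\chi(\sigma,y(\sigma))$ is a coordinate vector except on a set of $\sigma$ of measure at most $1/M$.*

*2) If $y^*:J\to\mathbb R^{d-1}$ and its derivative are both 1-Lipschitz, then for each $i$*
$$\Big|\int_J(\chi_i-\omega_i)(\sigma,y(\sigma))\,d\sigma\Big|\le C\Big(\frac1M+\sup_J|y-y^*|\Big). \tag{7}$$

***Proof of Theorem 1.*** It suffices to prove (6) with $C\varepsilon$ in place of $\varepsilon$ and then rescale $\varepsilon$. After a cut-off away from $Z$, we may assume that $F,G,E$ have compact support. Let $L\ge1$ bound $|F|$ and $\|DF\|$. A parameter $\kappa\le1/(100L)$ will be taken small, independently of $\varepsilon$. The constants $C_1,C_2,\Lambda$, and those in terms written $O(\kappa)$, do not depend on $\kappa$.

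*Step 1: Patches.* The function
$$r(z)=\kappa\max\{|F(z)|,\sqrt\varepsilon\}$$
is bounded by $\kappa L$ and is $\frac1{100}$-Lipschitz. Choose a maximal family of points $z_a\in Z$ for which the balls $B(z_a,r_a/(3\sqrt d))$ are disjoint, where $r_a=r(z_a)$. If $0\in Z$ and $F(0)=0$, include the origin in the family. By maximality, the balls $B(z_a,r_a/\sqrt d)$ cover $Z$.

Put $B_a=B(z_a,4r_a)$, and call $a$ and $b$ *neighbours* if $B_a\cap B_b\ne\emptyset$. Neighbours satisfy $r_b\le2r_a$. Comparing volumes shows that the number of neighbours of $a$ is bounded in terms of $d$.

Choose an orthogonal matrix $O_a$ with $O_aF(z_a)=|F(z_a)|e_1$. Define the chart and the *patch*
$$\zeta_a(z)=O_a(z-z_a)/r_a,\qquad \Pi_a=\{z:|\zeta_a(z)|_1\le1\}.$$
The patches cover $Z$. Call $a$ *fast* if $|F(z_a)|>\sqrt\varepsilon$, in which case $r_a=\kappa|F(z_a)|$.

Let $A_a$ be the first-order Taylor polynomial of $G$ at $z_a$, and write
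$$G(z)=A_a(z)+r_a^2H_a(\zeta_a(z)).$$
Since $r_a\le1$, we have $\|H_a\|_{C^{k_0}(2Q)}\le C_1$.

*Step 2: The model on a fast patch.* We drop the index $a$. Let $v_1,\dots,v_P$, with $P=2p$, be the vectors $\pm\Lambda e_1,\dots,\pm\Lambda e_p$ of $\mathbb R^p$. The weights $\mu_i=1/P+v_i\cdot H/(2\Lambda^2)$ satisfy $\sum_i\mu_i=1$ and $\sum_i\mu_iv_i=H$. Fix $\Lambda$ so large that $\|\mu_i-1/P\|_{C^{k_0}(2Q)}\le\eta/2$.

Where $\hat G=A+r^2v_i$, equation (5) reads
$$\kappa\dot\zeta=e_1+\frac\kappa rO_a\big[F(z)-F(z_a)+r^2E(z)(v_i-H)\big]=:b_i(\zeta)\big(1,Y_i(\zeta)\big). \tag{8}$$
Both $b_i-1$ and $Y_i$ are $O(\kappa)$ in $C^{k_0}(2Q)$. Set $\omega_i=\mu_ib_i/\sum_l\mu_lb_l$. The factor $b_i$ compensates for the different speeds at which the strata are crossed, and gives the exact identity
$$\sum_i\omega_i\,\frac{v_i-H}{b_i}=0. \tag{9}$$

For small $\kappa$, Lemma 1 applies to $\omega$. Use it with the least power of four $M_a\ge|F(z_a)|^2/\varepsilon$, and define on $\Pi_a$
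$$G_a=A_a+r_a^2\sum_i\chi_i(\zeta_a)v_i .$$

*Step 3: Gluing.* Define a background map on $Z$, component by component, by
$$\bar G(z)=\max\big\{A_a(z)-6C_1r_a^2(|\zeta_a(z)|_1-1)_+\ :\ |\zeta_a(z)|_1\le2\big\}.$$
A term with $|\zeta_a(z)|_1=2$ is at most $G(z)-5C_1r_a^2$. The term of a patch containing $z$ is at least $G(z)-4C_1r_a^2$. Hence terms enter and leave the list without attaining the maximum. So $\bar G$ is continuous and PWA, and on $\Pi_a\cap Z$ each component of $\bar G-G$ is at most $4C_1r_a^2$ in modulus.

Order the patches as follows: first the patch at the origin (if $0\in Z$ and $F(0)=0$), then the fast patches, then the others. For the patch at the origin set $G_a=A_a$. It has no fast neighbour $b$, since that would give $|F(z_b)|\le12Lr_b<|F(z_b)|$.

With $b$ ranging over the earlier neighbours of $a$, put
$$\vartheta_a=\Big(\min\big\{1-|\zeta_a|_1,\ \min_b(|\zeta_b|_1-1)\big\}\Big)_+,\qquad\Omega_a=\{z\in Z:\vartheta_a(z)>0\}.$$
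The sets $\Omega_a$ are disjoint and cover $Z$ up to the boundaries of the patches. On each $\Omega_a$ for which $G_a$ has been defined, let
$$\hat G=\bar G+\operatorname{clip}\big(G_a-\bar G,\ \vartheta_a/\varepsilon\big),$$
where $\operatorname{clip}(\cdot,h)$ truncates each component to $[-h,h]$. Elsewhere let $\hat G=\bar G$.

The map $\hat G$ is continuous, and on $\Omega_a$ its components lie between those of $\bar G$ and $G_a$. Therefore
$$|\hat G-G|\le C_2r_a^2\quad\text{on }B_a\cap Z,\ \text{for every }a. \tag{10}$$
For small $\kappa$ we have $|G_a-\bar G|\le1$, so that $\hat G=G_a$ wherever $\vartheta_a\ge\varepsilon$.

In particular, for the patch at the origin, $\hat G$ is the Taylor polynomial on $\{|\zeta_a|_1\le1/2\}$. Outside this set $r(z)\le C|z|$. Together with (10), this proves the last assertion of the theorem.

*Step 4: The number of cells.* On $\Pi_a\cap Z$, the boundary of $\Omega_a$ and the kinks of $\bar G$ and $\vartheta_a$ lie in a bounded number of hyperplanes. Hence the closure of $\Omega_a$ splits into boundedly many convex polytopes on which $\bar G$ and $\vartheta_a$ are affine. For fast $a$, intersect these with the $O(M_a)$ cells of $G_a$. Clipping splits each piece into at most $3^p$ convex pieces. Since $r_a^2\ge\kappa^2\varepsilon$, the total number of cells is at most $C\sum_ar_a^2/\varepsilon$.

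The centres with $\rho/2<r_a\le\rho$ are $c\rho$-separated and lie in $\{|F|\le\rho/\kappa\}$. By Assumption 1 there are $O(\rho^{-q})$ of them. Summing over dyadic $\rho\in[\kappa\sqrt\varepsilon,1]$ gives at most
$$C\varepsilon^{-1}\sum_\rho\rho^{2-q}\le C\mathcal N_q(\varepsilon)$$
cells.

*Step 5: Passage through the patches.* It is enough to bound the integral in (6) by $C\varepsilon$ on a time interval $I$ of length at most $\kappa/2$.

For fast $a$, (10) gives $\kappa\dot\zeta_a=e_1+O(\kappa)$ in $B_a\cap Z$. If the solution meets $\{|\zeta_a|_1\le2\}$, it therefore stays in $B_a$ throughout $I$. All such fast indices are neighbours of one another, so their number is bounded. In each of their charts, almost everywhere on $I$,
$$\frac d{dt}\big(\sigma\pm|y|_1\big)\ge\frac1{2\kappa},\qquad\text{while}\qquad|\zeta_a|_1=\max\{\sigma+|y|_1,\,-(\sigma-|y|_1)\}.$$
Thus the times at which $\big||\zeta_a|_1-1\big|\le\varepsilon$ form at most two intervals, of total length $O(\varepsilon)$. These times contribute $O(\varepsilon)$ to the integral.

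The remaining times form boundedly many intervals, on each of which membership in every fast patch is constant. If the solution is in no fast patch, it is in a patch with $r_a=\kappa\sqrt\varepsilon$, and (10) makes the integrand $O(\varepsilon)$. Otherwise let $\Pi_a$ be the first fast patch containing it. Then $\vartheta_a>\varepsilon$, so $\hat G=G_a$ on the whole interval.

*Step 6: Cancellation.* On such an interval, use $\sigma\in J$ as the parameter. For small $\kappa$, $y(\sigma)$ is a path. By (8) and Lemma 1, outside a set of measure $1/M_a$,
$$\frac{dy}{d\sigma}=\sum_i\chi_iY_i,\qquad(\hat G-G)\frac{dt}{d\sigma}=\kappa r_a^2\sum_i\chi_i\frac{v_i-H}{b_i}.$$
On the exceptional set, the left sides are $O(\kappa)$ and $O(r_a^2)$, respectively.

Let $D$ be the supremum of $|\int_{J'}(\chi_i-\omega_i)\,d\sigma|$ along the path, over all $i$ and all intervals $J'\subset J$. Integration by parts gives, for every Lipschitz function $\psi$,
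$$\Big|\int_{J'}(\chi_i-\omega_i)\psi\,d\sigma\Big|\le D\,(\sup|\psi|+\operatorname{Var}\psi). \tag{11}$$

Let $y^*$ agree with $y$ at the left end of $J$ and have derivative $\sum_i(\omega_iY_i)(\sigma,y(\sigma))$. Since $Y_i=O(\kappa)$ in $C^1$, the curve $y^*$ is admissible in (7), and (11) yields
$$\sup_J|y-y^*|\le O(\kappa)\,(D+1/M_a).$$
Substituting this in (7) gives $D\le C/M_a+O(\kappa)D$. Hence $D\le C/M_a$ for small $\kappa$. Finally, (9) and (11) give
$$\int(\hat G-G)\,dt=\kappa r_a^2\sum_i\int_J(\chi_i-\omega_i)\frac{v_i-H}{b_i}\,d\sigma+O\Big(\frac{r_a^2}{M_a}\Big)=O\Big(\frac{r_a^2}{M_a}\Big)=O(\varepsilon).\qquad\blacksquare$$

**Corollary 1.** *Let the equilibria of (1) in $Z$ be regular, and let $L$ be a Lipschitz constant of $f$ on $Z$. For every $\varepsilon\in(0,1/2]$ there is a continuous PALM with at most $C\mathcal N_m(\varepsilon)$ cells with the following property. For every piecewise constant input $[0,T]\to U$ with at most $j$ switches, solutions of the plant and the PALM with the same initial point satisfy*
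$$|\hat x(t)-x(t)|\le\varepsilon\,(1+j+T)\,e^{LT},\qquad 0\le t\le T,$$
*as long as both stay in $X$. If $Z$ contains no equilibrium, then $C/\varepsilon$ cells suffice for every $m$.*

***Proof.*** Apply (6) in the model case on each interval where the input is constant. Add the bounds and use Gronwall's inequality. $\blacksquare$

### 3.2 The Sliding Motion

Closing the loop leaves a single equilibrium, so the number of inputs also disappears from the exponent.

**Theorem 2.** *Let $f,g$ be $C^\infty$. Suppose that the origin of $\dot x=f(x,u)$, $\dot u=g(x,u)$ is globally asymptotically stable and has a Hurwitz linearization. Fix a compact set $Z_0\subset\mathbb R^d$, a matrix $S_x$, an invertible matrix $S_u$, and $\gamma>0$.*

*Then there are a box $Z\supset Z_0$ and constants $C,\lambda,\varrho>0$ such that, for all small $\varepsilon$, there is a continuous PWA pair $(\hat f,\hat g)$ with at most $C/\varepsilon$ cells for which the following holds. Every solution $\hat z$ of the closed loop (1)–(3) starting in $Z_0$ stays in $Z$, has $s\equiv0$, and satisfies*
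$$|\hat z(t)|\le Ce^{-\lambda t}|\hat z(0)|,\qquad|\hat z(t)-z(t)|\le\varepsilon\qquad(t\ge0), \tag{12}$$
*where $z$ is the solution of the ideal loop with the same initial point.*

**Remark 2.** The hypotheses hold whenever a smooth parallel law is globally exponentially stabilizing. The second bound in (12) covers the input as well as the state. The partition is not a slab partition, and the gains come from Theorem 1 rather than from the matrix inequalities of [1].

***Proof.*** The ideal solutions from $Z_0$ are uniformly bounded and converge to zero uniformly. Let $Z$ contain their 1-neighbourhood. The origin is the only zero of $F=(f,g)$, and $\mathcal A=DF(0)$ is invertible, so Assumption 1 holds with $q=0$. Take $\hat G=(\hat f,\hat g)$ from Theorem 1 in the controller case. Then $|\hat G-G|\le C|z|^2\le\varrho|z|$ on $Z$, with $\varrho$ independent of $\varepsilon$.

While the solution is in $Z$,
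$$\dot s=S_x(f-\hat f)-\big(\gamma+\varrho\|S_x\||\hat z|\big)\operatorname{sgn}(s).$$
As in [1], this gives $\frac d{dt}|s|^2\le-2\gamma|s|$, and so $s\equiv0$. Differentiating (2) now gives $\dot u=\hat g+K(\hat f-f)$, so $\hat z$ solves (5).

The right sides of (4) and (5) both equal $\mathcal Az+O(|z|^2)$, uniformly in $\varepsilon$. A quadratic Lyapunov function for $\mathcal A$ gives an ellipsoid $\mathcal B\subset Z$, independent of $\varepsilon$, that is invariant for both systems and on which both decay at a rate $\lambda>0$. We take $\lambda$ so small that also $\|e^{\mathcal At}\|\le Ce^{-\lambda t}$.

At some time $T$, all ideal solutions from $Z_0$ lie in $\frac12\mathcal B$. By (6) and Gronwall's inequality, $|\hat z-z|\le C\varepsilon$ on $[0,T]$ as long as $\hat z\in Z$. For small $\varepsilon$, the solution $\hat z$ therefore stays in $Z$ and lies in $\mathcal B$ at time $T$. Both fields are $O(|z|)$ on $Z$, so
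$$|z(t)|+|\hat z(t)|\le Ce^{-\lambda t}|z(0)|\qquad(t\ge0).$$

The difference $\Delta=\hat z-z$ satisfies
$$\dot\Delta=\mathcal A(t)\Delta+E(\hat G-G)(\hat z),\qquad\mathcal A(t)=\int_0^1DF(z+\theta\Delta)\,d\theta,$$
and $\int_0^\infty\|\mathcal A(t)-\mathcal A\|\,dt\le C$. By Gronwall's inequality, the transition matrix $\Psi$ of $\mathcal A(t)$ obeys
$$\|\Psi(t,t')\|+\|\partial_{t'}\Psi(t,t')\|\le Ce^{-\lambda(t-t')}.$$
Split the variation-of-constants formula into unit intervals, integrate by parts on each, and use (6). This gives $|\Delta(t)|\le C\varepsilon\sum_{j\ge0}e^{-\lambda j}$. Rescaling $\varepsilon$ completes the proof. $\blacksquare$

**Remark 3.** Let a smooth feedback $u=k(x)$ make $\dot x=f_0(x)+B(x)u$ globally asymptotically stable with a Hurwitz linearization. The same proof, with $F=f_0+Bk$, $G=k$ and $E=B$, gives a continuous static PWA feedback with $O(1/\varepsilon)$ regions for which the state satisfies (12). The input is then matched only in the integral sense (6).

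### 3.3 Optimality Discussion

Could other cell shapes, larger gains or sliding between cells give a smaller exponent? The next two theorems show that they cannot, provided that the system is sufficiently curved.

**Theorem 3.** *Let $d\ge3$, let $E$ be constant, and put $R=EG$. Let $z_0$ be an interior point of $Z$ such that every orthonormal basis $v_1,\dots,v_d$ satisfies*
$$D^2R(z_0)[v_i,v_j]\ne0\quad\text{for some }i\le d-2,\ j\le d-1. \tag{13}$$
*Then every PWA map $\hat G$, continuous or not, that is $\varepsilon$-accurate for initial points in a fixed neighbourhood of $z_0$ has at least $c/\varepsilon$ cells.*

***Proof.*** See Appendix B.

Condition (13) concerns $f$ in the model case and $g+Kf$ in the controller case. It holds if one component has a definite Hessian at $z_0$. It also holds if one component has a Hessian of rank at least four, which is generic for $d\ge4$. Indeed, if (13) fails in some basis, the first $d-2$ rows of each Hessian in that basis are proportional, so the rank is at most three.

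**Theorem 4.** *In the model case with $m\ge1$, let $z_0=(x_0,u_0)$ be an interior equilibrium with $D_xf(z_0)$ invertible. Suppose that*
$$D^2f(z_0)[v,v]\ne0\quad\text{for all nonzero }v\in\ker Df(z_0). \tag{14}$$
*Then, for small $\varepsilon$, every continuous $\varepsilon$-accurate PALM has at least $c\,\varepsilon^{-m/2}$ cells.*

***Proof.*** See Appendix C.

Condition (14) says that $n$ quadratic forms in $m$ variables have no common nonzero root. This is generic when $m\le n$.

**Remark 4.** For $n+m\ge3$, the results combine as follows. The first three rows assume regular equilibria, and the last assumes the hypotheses of Theorem 2.

| Problem | Least number of cells | Condition for the lower bound |
|---|---|---|
| PALM, $m\le1$ | $\Theta(1/\varepsilon)$ | (13) |
| PALM, $m=2$ | between $c/\varepsilon$ and $C\varepsilon^{-1}\log(1/\varepsilon)$ | (13) |
| Continuous PALM, $m\ge3$ | $\Theta(\varepsilon^{-m/2})$ | hypotheses of Theorem 4 |
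| ISMPC satisfying (12), any $m$ | $\Theta(1/\varepsilon)$ | (13) at an interior point of $Z_0$ |

The last lower bound concerns tracking from an open set of initial pairs $(x,u)$. It is not a bound for stabilization alone, or for initial conditions restricted to $u(0)=0$.

## 4 Example Studies

Both examples are worked out analytically.

### 4.1 A Non-Affine Chain

Consider
$$\dot x_i=-x_i+x_{i+1}\quad(i<n),\qquad\dot x_n=u+u^3+|x|^2$$
on a box around the origin, with $n\ge2$. The Jacobian has rank $n$ everywhere, and the last component has a positive definite Hessian where $u>0$. Pointwise accuracy therefore needs $\Theta(\varepsilon^{-(n+1)/2})$ cells. By Corollary 1 and Theorem 3, trajectory accuracy needs $\Theta(1/\varepsilon)$.

Put $w=u+u^3+|x|^2+x_n$ and
$$g=-\frac{w+2x\cdot f+f_n}{1+3u^2}.$$
In the global coordinates $(x,w)$, the ideal loop is linear and Hurwitz, because $\dot x_n=-x_n+w$ and $\dot w=-w$. So Theorem 2 applies.

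For every $K$, the Hessian of $g+Kf$ at the origin is tridiagonal with all adjacent off-diagonal entries equal to $-2$. Its rank is thus at least $n$. If $n\ge4$ and $Z_0$ is a neighbourhood of the origin, the controller also needs $\Theta(1/\varepsilon)$ cells.

### 4.2 A Quadratic Cost Integrator

The constants in Theorem 1 may grow quickly with $d$. This example uses a simpler discontinuous model with explicit constants, and shows that the saving can occur at moderate accuracy. Consider
$$\dot\sigma=1,\qquad\dot y=Ay+b,\qquad\dot w=\frac1k\sum_{i=1}^ky_i^2$$
on the unit cube of $\mathbb R^{k+2}$, and assume that $|\dot y_i|\le1$ there.

Let $\theta_1,\dots,\theta_M$ be the first terms of the van der Corput sequence. For $j\le M$ and $\xi\in[0,1]$, the number of $l\le j$ with $\theta_l<\xi$ differs from $j\xi$ by at most $D=\log_2(M+1)$ [18, Ch. 2, Sec. 3]. Hence the functions
$$\sum_{l\le j}\big(2(\xi-\theta_l)_+-\xi^2\big)$$
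and their derivatives are bounded by $2D$ on $[0,1]$.

Cut the $\sigma$-axis into $M$ groups of $k$ equal layers. In layer $i$ of group $j$, replace the last equation by $\dot w=2(y_i-\theta_j)_+$. This model has at most $2kM$ cells.

Freezing $y$ at the middle of each complete group changes the error in $w$ by at most $2/M$. The incomplete groups at the two ends contribute at most $4/M$. Summation by parts bounds the frozen sum by $6D/M$. The trajectory error is thus at most $(6D+6)/M$.

Now let a model have pointwise error at most $\varepsilon$, and fix generic values of $\sigma$ and $w$. On the section of a cell, $|y-y_c|^2$ varies by at most $2k\varepsilon$ for some point $y_c$. By convexity, the section lies within distance $\sqrt{2k\varepsilon}$ of its point nearest to $y_c$. Its volume is at most $(4\pi e\varepsilon)^{k/2}$, so there are at least $(4\pi e\varepsilon)^{-k/2}$ cells.

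Take $k=20$, $\varepsilon=10^{-3}$ and $M=2^{17}-1$. Trajectory accuracy is achieved with fewer than $5.3\times10^6$ cells, whereas pointwise accuracy needs more than $4\times10^{14}$.

## 5 Conclusions

For smooth systems with regular equilibria, the state dimension enters the usual exponent only because the model error is measured pointwise. For trajectories under held inputs, the exponent $\max\{1,m/2\}$ suffices. For an ISMPC law that reproduces a smooth stable loop with Hurwitz linearization, the exponent one suffices. Both are optimal in the cases listed in Remark 4. Open questions include the logarithm at $m=2$, the dependence of the constants on the dimension, and models valid for rapidly varying inputs.

## Appendix A: Proof of Lemma 1

Constants in this appendix depend only on $d$ and $P$. Write $M=4^{\bar\ell}$ and $\bar\omega=(1/P,\dots,1/P)$.

*Step 1: Decomposition.* Multiply $\omega-\bar\omega$ by a fixed cut-off that equals one on $Q$ and is supported inside $2Q$. Expand the product in a $2\pi$-periodic Fourier series. The coefficient at frequency $\xi$ is at most $C\eta(1+|\xi|)^{-6d-2}$ in modulus. Number the frequencies by increasing length, so that $1+|\xi_\nu|\ge c\nu^{1/d}$. On $Q$ we obtain
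$$\omega(\zeta)-\bar\omega=\sum_{\nu\ge1}\phi_\nu(\theta_\nu\cdot\zeta),\qquad|\theta_\nu|=1,\qquad\|\phi_\nu\|_{C^2(\mathbb R)}\le C\eta\nu^{-6},$$
where the components of each $\phi_\nu$ sum to zero.

Let $I_\ell$ be piecewise linear interpolation at the points of $2^{-\ell}\mathbb Z$, and put $I_{-1}=0$. For $\alpha=(\nu,\ell)$ with $0\le\ell\le\bar\ell$, define on $\mathbb R^d$
$$h_\alpha(\zeta)=\big((I_\ell-I_{\ell-1})\phi_\nu\big)(\theta_\nu\cdot\zeta).$$
This map is affine on each of $O(2^\ell)$ slabs covering $Q$. With $c_\nu=C\eta\nu^{-6}$, the usual interpolation estimates give
$$|h_\alpha|\le c_\nu4^{-\ell},\qquad\operatorname{Lip}h_\alpha\le c_\nu2^{-\ell},\qquad\Big|\omega-\bar\omega-\sum_\alpha h_\alpha\Big|\le\frac CM\ \text{ on }Q. \tag{A1}$$

For $\zeta^*(\sigma)=(\sigma,y^*(\sigma))$ we also have
$$\operatorname{Var}\big((h_\alpha\circ\zeta^*)'\big)\le Cc_\nu. \tag{A2}$$
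To see this, note that $\theta_\nu\cdot\zeta^*$ has bounded first and second derivatives and ranges over an interval of bounded length. On the 1-neighbourhood of that interval, each component of $\phi_\nu$ is a difference of two convex $Cc_\nu$-Lipschitz functions. Interpolation preserves both properties. A convex $Cc_\nu$-Lipschitz function of $\theta_\nu\cdot\zeta^*(\sigma)$ is a supremum of functions of $\sigma$ whose second derivatives are $O(c_\nu)$. It therefore becomes convex after adding $Cc_\nu\sigma^2$, and its derivative has variation $O(c_\nu)$. This proves (A2).

*Step 2: Schedule.* Assign to $\alpha=(\nu,\ell)$ the integer period
$$\tau_\alpha=\nu^2\,2^\ell\,\big(1+\min\{\ell,\bar\ell-\ell\}\big)^2.$$
Direct summation gives
$$\sum_\alpha\frac{2^\ell}{\tau_\alpha}\le C,\qquad\sum_\alpha\tau_\alpha c_\nu4^{-\ell}\le C\eta,\qquad\sum_\alpha\tau_\alpha^2c_\nu\le CM. \tag{A3}$$
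For the second sum, bound the minimum by $\ell$. For the third, bound it by $\bar\ell-\ell$.

Put $\delta=2/M$ and $\sigma_j=-1+j\delta$. For $1\le j\le M$, *layer $j$* is the part of $Q$ with $\sigma_{j-1}\le\sigma\le\sigma_j$. Call $\alpha$ *active* in layer $j$ if $\tau_\alpha$ divides $j$. Each $\alpha$ is active in at most $M/\tau_\alpha$ layers, and only finitely many $\alpha$ are ever active.

*Step 3: Strata.* In layer $j$, give each active $\alpha$ its own flat sublayer of thickness $t_\alpha=2P\delta\tau_\alpha c_\nu4^{-\ell}$. By (A3), for small $\eta$ these sublayers fill at most half of the layer.

Divide the sublayer into $P$ consecutive strata. Over the point $y$, stratum $i$ has thickness
$$\frac{t_\alpha}P+\delta\tau_\alpha h_{\alpha,i}(\sigma_j,y)\ \ge\ \frac{t_\alpha}{2P}.$$
These thicknesses sum to $t_\alpha$. Divide the rest of the layer into $P$ flat strata of equal thickness, also numbered $1,\dots,P$. The strata numbered $i$ in layer $j$ then have total thickness
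$$\frac\delta P+\sum_{\alpha\text{ active in }j}\delta\tau_\alpha h_{\alpha,i}(\sigma_j,y). \tag{A4}$$

The interfaces between strata are graphs $\sigma=\Gamma(y)$. They are flat, except for the $P-1$ inner interfaces of each sublayer, which satisfy $\operatorname{Lip}\Gamma\le P\delta\tau_\alpha c_\nu2^{-\ell}$. Summing over all interfaces in $Q$, for small $\eta$ we get
$$\sum_\Gamma\operatorname{Lip}\Gamma\le C\sum_\alpha c_\nu2^{-\ell}\le\frac12. \tag{A5}$$
Along any path, each function $\sigma-\Gamma(y(\sigma))$ thus increases at rate at least $1/2$.

Let $\chi^0$ equal the $i$th coordinate vector on the strata numbered $i$. Obtain $\chi$ by replacing the jump at each interface with a linear ramp on $\Gamma(y)\le\sigma\le\Gamma(y)+\delta'$. Take $\delta'$ smaller than every stratum thickness, and so small that $2\delta'$ times the number of interfaces is at most $1/M$. Then $\chi$ is continuous and assertion 1) holds.

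A sublayer of type $\alpha$ splits into $O(2^\ell)$ convex polytopes on which $\chi$ is affine. By (A3), the number of cells is at most
$$CM+C\sum_\alpha\frac M{\tau_\alpha}2^\ell\le CM.$$

*Step 4: The integral.* Put $\rho=\sup_J|y-y^*|$. At a cost of $O(\delta)$, we may replace $\chi$ by $\chi^0$ and assume that $J$ consists of whole layers.

The path meets an interface $\Gamma$ of layer $j$ at a single value $\sigma_\Gamma=\Gamma(y(\sigma_\Gamma))$, and
$$|\sigma_\Gamma-\Gamma(y^*(\sigma_j))|\le(\rho+\delta)\operatorname{Lip}\Gamma .$$
By (A4) and (A5),
$$\int_J\chi_i^0\,d\sigma=\frac{|J|}P+\sum_\alpha\ \delta\tau_\alpha\sum_{j:\ \tau_\alpha\mid j}h_{\alpha,i}(\zeta^*(\sigma_j))+O(\rho+\delta),$$
where $j$ runs over the layers in $J$.

The term indexed by $\alpha$ is a Riemann sum with step $\Delta=\delta\tau_\alpha$ for $\psi=h_{\alpha,i}\circ\zeta^*$. By the error bound for the trapezoidal rule, it differs from $\int_J\psi$ by at most
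$$3\Delta\sup|\psi|+\Delta^2\operatorname{Var}(\psi').$$
The first term accounts for the two ends of $J$. It also covers an empty sum, since then $|J|\le\Delta$. By (A1)–(A3), these errors add up to at most $C\delta+C\delta^2M\le C\delta$.

Finally, replacing $y^*$ by $y$ in $\sum_\alpha\int_Jh_{\alpha,i}$ costs at most $2\rho\sum_\alpha\operatorname{Lip}h_\alpha\le C\rho$. The last estimate in (A1) now gives (7). $\blacksquare$

## Appendix B: Proof of Theorem 3

Let $L\ge1$ bound $|F|$ and $\|DF\|$ on $Z$. The set of orthonormal bases is compact. So there is $c_0>0$ such that, for every basis, one of the vectors in (13) has norm at least $2c_0$.

Choose a ball $B=B(z_0,\rho)\subset Z$, with $\rho\le1$, that lies in the given neighbourhood and on which $\|D^2R-D^2R(z_0)\|\le c_0$. The radius will be decreased once more below, and the constants do not depend on it. It suffices to show that every cell meets $B$ in volume $O(\varepsilon)$.

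Fix a cell that meets $B$ in positive volume. In its interior, (5) reads $\dot{\hat z}=F(\hat z)+e(\hat z)$, where $e$ is an affine map minus $R$.

By John's theorem [16], a convex body in $\mathbb R^d$ contains an ellipsoid whose $d$-fold dilate about its centre contains the body. Let $\mathcal E$ be such an ellipsoid for the intersection of the cell with $B$. Denote its centre by $z_c$, its semi-axes by $a_1\ge\dots\ge a_d$, and their directions by $v_1,\dots,v_d$. Then $a_1\le\rho$, and the volume to be estimated is at most $Ca_{d-2}a_{d-1}a_d$.

Put $a=a_d/2$. Let $\bar z$ lie in the concentric ellipsoid of half the size, so that $B(\bar z,a)\subset\mathcal E$. Let $W$ be the second-order Taylor polynomial of $e$ at $\bar z$. Then $|e-W|\le C_3a^3$ on $B(\bar z,a)$, where $C_3$ depends only on $R$.

Let $\mu$ be the maximum of $|W|$ on the closed ball $B(\bar z,a/2)$, attained at $z'$. All norms on quadratic polynomials are equivalent. After scaling, this gives $\beta\in(0,1/4)$, depending only on $d$, such that $|W-W(z')|\le\mu/4$ on $B(z',\beta a)$. If $\beta a<16\varepsilon$, the volume bound already holds, so assume $\beta a\ge16\varepsilon$.

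Suppose that $\mu>4C_3a^3$. Then $|e-W(z')|\le\mu/2$ on $B(z',\beta a)$. The solutions of (4) and (5) from $z'$ have speed at most $L+2\mu$ in this ball, so they remain in it until
$$t_*=\frac{\beta a}{L+2\mu}\le\frac1L.$$
Accuracy gives
$$\frac{\mu t_*}2\le\Big|\int_0^{t_*}e(\hat z)\,dt\Big|=\Big|\hat z(t_*)-z(t_*)-\int_0^{t_*}\big(F(\hat z)-F(z)\big)dt\Big|\le2\varepsilon .$$
Thus $\mu/(L+2\mu)\le4\varepsilon/(\beta a)\le1/4$. This implies first $\mu\le L/2$ and then $\mu\le8L\varepsilon/(\beta a)$.

Since $|e(\bar z)|\le\mu$, in either case we have
$$|e|\le C\big(\varepsilon/a_d+a_d^3\big)\quad\text{on the half-size ellipsoid}. \tag{B1}$$

Choose $i\le d-2$ and $j\le d-1$ with $|D^2R(z_0)[v_i,v_j]|\ge2c_0$. Form the mixed second difference of $e$ at $z_c$ with increments $a_iv_i/4$ and $a_jv_j/4$. All the points involved lie in the half-size ellipsoid. The affine part of $e$ cancels, so the difference has norm at least $c_0a_ia_j/16$. By (B1),
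$$a_{d-2}a_{d-1}\le a_ia_j\le C\big(\varepsilon/a_d+a_d^3\big).$$
Since $a_d^3\le\rho\,a_{d-2}a_{d-1}$, the last term is absorbed on the left when $\rho$ is small. Hence $a_{d-2}a_{d-1}a_d\le C\varepsilon$. $\blacksquare$

## Appendix C: Proof of Theorem 4

We first show that the PALM has an equilibrium for every input near $u_0$. The argument is Krasnosel'skii's degree method for the translation operator [17].

Fix a small $t_0\in(0,1]$ and a neighbourhood of $z_0$ such that the solutions of the plant starting there stay a fixed distance from $\partial Z$ and satisfy
$$|x(t)-x-tf(x,u)|\le\tfrac t2|f(x,u)|,\qquad0\le t\le t_0,$$
where $x=x(0)$. This is possible because $f$ is Lipschitz.

Choose small closed balls $X_0$ about $x_0$ and $U_0$ about $u_0$, with product inside this neighbourhood. Since $D_xf(z_0)$ is invertible, we can arrange that $|f|\ge c$ on $\partial X_0\times U_0$, and that $f(\cdot,u)$ has degree $\pm1$ on $X_0$ for all $u\in U_0$.

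For small $\varepsilon$, accuracy keeps the model solutions from $X_0\times U_0$ inside $Z$ up to time $t_0$, and
$$|\hat x(t)-x-tf(x,u)|\le\tfrac t2|f(x,u)|+\varepsilon. \tag{C1}$$

A continuous PALM is Lipschitz, so its solutions are unique. If $\hat x(t)=x$ for some $t\in(0,t_0]$, the solution is periodic, and the same equality holds for some $t\in[t_0/2,t_0]$. Then (C1) gives
$$|f(x,u)|\le4\varepsilon/t_0. \tag{C2}$$
In particular, (C2) holds at every zero of $\hat f$ in $X_0\times U_0$.

For small $\varepsilon$, (C2) fails on $\partial X_0\times U_0$. Hence, for fixed $u$, the maps $x\mapsto(\hat x(t)-x)/t$, extended by $\hat f(\cdot,u)$ at $t=0$, form a homotopy without zeros on $\partial X_0$. By (C1), the map at $t=t_0$ differs from $f(\cdot,u)$ by less than $|f(\cdot,u)|$ on $\partial X_0$. So $\hat f(\cdot,u)$ has degree $\pm1$, and it has a zero in $X_0$ for every $u\in U_0$.

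The zeros of $\hat f$ that lie in $X_0\times U_0$ and in one cell form a convex set, on which $|f|\le C\varepsilon$. If this set contains $z\pm hv$ with $|v|=1$ and $0<h\le1$, it also contains $z$. First and second differences then give
$$|Df(z)v|+|D^2f(z)[v,v]|\le C\big(\varepsilon/h^2+h\big).$$
By (14) and compactness, the left side is bounded below by a positive constant near $z_0$. If $X_0$ and $U_0$ were chosen small enough, the term $Ch$ is at most half of that constant. Hence $h\le C\sqrt\varepsilon$.

Projecting these sets to the input space covers $U_0$ by sets of diameter $O(\sqrt\varepsilon)$, one for each cell. There are therefore at least $c\,\varepsilon^{-m/2}$ cells. $\blacksquare$
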